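\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Kesten--Stigum Threshold for Clustering States\\ from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block Markov chain moves on $n$ states that fall into $K$ hidden clusters. Almost all states can be clustered from a trajectory of length $T\gg n$. We locate the point, at $T=\lambda n$, where clustering first beats random guessing. For two equal clusters with second eigenvalue $\theta$, this is possible if and only if $\lambda>(1-\theta^2)/(2\theta^2)$, and then it is possible in polynomial time. More generally, we allow any fixed number of clusters and non-reversible, higher-order or hidden cluster dynamics. When all states are equally frequent, our algorithm succeeds for $\lambda>1/\rho$, where $\rho=\|\sum_{k\ne0}\Theta_k\otimes\Theta_k\|$ and $\Theta_k$ is the whitened correlation matrix of the clusters at lag $k$. It does not need the transition probabilities. For $\lambda<1/\rho$, we prove a matching lower bound against functions of degree up to $\Omega(n)$.
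\end{abstract}

\section{INTRODUCTION}

Sequences over a large alphabet are often modeled by grouping symbols that behave alike. Examples include class-based language models (Brown et al., 1992), state aggregation (Zhang and Wang, 2020), and block Markov decision processes (Jedra et al., 2023). The basic statistical model is the \textbf{block Markov chain (BMC)} of Sanders et al.\ (2020). There, the probability of moving between two of $n$ states depends only on their hidden clusters, and the learner sees one trajectory of length $T$.

The static counterpart, the stochastic block model (SBM), has a sharp phase transition when the number of edges is linear in $n$. Decelle et al.\ (2011) predicted that efficient clustering begins at the Kesten--Stigum threshold (Kesten and Stigum, 1966). This was proved for two clusters by Mossel et al.\ (2015, 2018) and Massouli\'e (2014). The algorithmic side was extended to general models by Bordenave et al.\ (2018) and Abbe and Sandon (2018).

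For trajectories, the known results give the order of magnitude. Sanders et al.\ (2020) show that a vanishing error rate is attainable when $T/n\to\infty$ and not when $T=O(n)$. Huang et al.\ (2018) recover low-rank co-occurrence matrices from $O(n)$ samples. They also show that $\Omega(n)$ observations are needed to tell a two-state hidden Markov model (HMM) from independent noise. Two questions remain about the regime $T=\lambda n$: \emph{(i) At which constant $\lambda$ do the clusters become visible? (ii) Can an efficient algorithm reach that constant?}

Known sharp thresholds do not settle these questions. Those for graphs, hypergraphs (Stephan and Zhu, 2022), and planted constraint satisfaction (Liu et al., 2021) concern observations that are independent given the clusters and involve boundedly many vertices each. A trajectory links all of its visits together, and we will see that this moves the threshold.

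\paragraph{Contributions.}
We identify a signal strength $\rho$ (Definition~\ref{def:rho}) and prove the following.
\emph{(a)} For two equal clusters, including symmetric two-state HMMs, no estimator beats random guessing when $\lambda\rho\le1$. For general models, functions of degree up to $cn$ fail when $\lambda\rho<1$ (Section~\ref{sec:lower}).
\emph{(b)} Whenever $\lambda\rho>1$, a polynomial-time algorithm detects and partially recovers the clusters without knowing the dynamics (Section~\ref{sec:alg}). To our knowledge, no earlier algorithm for BMCs attains the sharp constant, even for two clusters.
\emph{(c)} The threshold is zero if the clusters have different visit rates per state. With many clusters, exhaustive search can detect them below $1/\rho$, so the general lower bound must restrict the algorithm (Section~\ref{sec:disc}).

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $(m)_\ell=m(m-1)\cdots(m-\ell+1)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ip{\cdot}{\cdot}$ is the entrywise inner product. Limits are as $n\to\infty$ with all other parameters fixed. The constants $c,C>0$, and those hidden in $\lesssim$, do not depend on $n$.

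\section{PROBLEM SETTING}

\paragraph{Block Markov Sources.}
Let $(Z_t)$ be a stationary, irreducible, aperiodic Markov chain on a fixed finite set. The \emph{cluster process} $A_t\in[K]$ is a fixed function of $Z_t$. Its marginal law is $\pi$, with $K\ge2$ and $\pi_{\min}=\min_a\pi_a>0$. An unknown map $\sigma:[n]\to[K]$ defines the clusters $V_a=\sigma^{-1}(a)$. Given $(Z_t)$, the observed states $X_1,\dots,X_T$ are independent, and $X_t$ is uniform on $V_{A_t}$. We take $T=\lfloor\lambda n\rfloor$.

The case $A_t=Z_t$ is the BMC, with self-transitions allowed as in Sanders and Senen-Cerda (2023). The definition also covers higher-order cluster dynamics, and HMMs whose symbols have boundedly many distinct emission profiles.

\begin{assumption}[Equal frequencies]\label{as:eq}
$|V_a|=\pi_an$ for every $a$, where $n$ ranges over the values for which these are integers.
\end{assumption}

Thus every state has stationary probability $1/n$. This is the only case with a positive threshold (Proposition~\ref{prop:unequal}), and we assume it unless stated otherwise.

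\paragraph{Learner's Objective.}
Let $\PP_\sigma$ be the law of the trajectory. Under $\PP_1$, the map $\sigma$ is first drawn uniformly subject to Assumption~\ref{as:eq}. Under $\PP_0$, the $X_t$ are independent and uniform on $[n]$. A test achieves \textbf{detection} if its error probabilities under $\PP_0$ and $\PP_1$ both tend to zero.

Following Abbe and Sandon (2018), we score a set $S\subseteq[n]$ by how well it separates two clusters:
\[
\adv(S,\sigma)=\max_{a,b}\left(\frac{|S\cap V_a|}{|V_a|}-\frac{|S\cap V_b|}{|V_b|}\right).
\]
For two equal clusters, $S$ and its complement classify a fraction $(1+\adv)/2$ of the states correctly. We say that \textbf{weak recovery} is possible if, for every $\delta>0$, there are $c>0$ and an estimator with $\liminf_n\PP_1(\adv\ge c)\ge1-\delta$.

\paragraph{Signal Strength.}
Choose $\phi:[K]\to\mathbb R^{K-1}$ so that its coordinates and the constant function form an orthonormal basis of $L^2(\pi)$. Then
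\[
h(a,b):=\ip{\phi(a)}{\phi(b)}=\frac{\one[a=b]}{\pi_a}-1 .
\]
The matrix $\Pi_\sigma=\big(h(\sigma(x),\sigma(x'))/n\big)_{x,x'}$ is the orthogonal projection onto the mean-zero vectors that are constant on clusters.

\begin{definition}\label{def:rho}
Let $\Theta_k=\E[\phi(A_0)\phi(A_k)^\top]$ for $k\in\mathbb Z$. Define
\[
\rho=\Big\|\sum_{k\ne0}\Theta_k\otimes\Theta_k\Big\|,\qquad
\rho_J=\Big\|\sum_{0<|k|\le J}\Theta_k\otimes\Theta_k\Big\|.
\]
\end{definition}

We have $\Theta_{-k}=\Theta_k^\top$ and $\|\Theta_k\|\le1$. The $\Theta_k$ decay geometrically, so $\rho_J\to\rho$ as $J\to\infty$. In a BMC, $\Theta_k=\Theta_1^k$ for $k\ge1$. If the BMC is reversible and $\theta$ is its nontrivial eigenvalue of largest modulus, diagonalizing $\Theta_1$ gives
\begin{equation}\label{eq:rev}
\rho=\frac{2\theta^2}{1-\theta^2}.
\end{equation}

\section{LOWER BOUNDS}\label{sec:lower}

The \emph{symmetric two-cluster model} has parameters $0<|\theta|<1$ and $0<\eta\le1$. A stationary chain on $\{\pm1\}$ keeps its value with probability $(1+\theta)/2$. Independently at each time, $A_t$ equals that value with probability $(1+\eta)/2$ and its negative otherwise. The case $\eta=1$ is the BMC with two equal clusters. Here $\Theta_k=\eta^2\theta^{|k|}$ for $k\ne0$, so $\rho=2\eta^4\theta^2/(1-\theta^2)$.

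\begin{theorem}[Information-theoretic lower bound]\label{thm:it}
In the symmetric two-cluster model, if $\lambda\rho\le1$, then every estimator has $\E_1\adv\to0$. If $\lambda\rho<1$, detection is also impossible.
\end{theorem}

For general sources we use the low-degree framework (Hopkins and Steurer, 2017; Hopkins, 2018; Kunisky et al., 2019). A function of the trajectory has \emph{degree} at most $D$ if it is a sum of functions that each depend on at most $D$ of the $X_t$.

\begin{theorem}[Low-degree lower bound]\label{thm:ld}
For every source with $\lambda\rho<1$, there are $c,C>0$ with the following property for large $n$. If a function $f$ and the entries of an $n\times n$ matrix $F$ have degree at most $cn$, then
\[
|\E_1f|\le C(\E_0f^2)^{1/2},\qquad
|\E_1\ip{F}{\Pi_\sigma}|\le \frac{C}{\sqrt n}\,\big(\E_0\|F\|_F^2\big)^{1/2}.
\]
\end{theorem}

The first inequality says that no such statistic separates the hypotheses by more than a constant number of null standard deviations. The second says that no such matrix correlates with the clusters while having bounded second moment under $\PP_0$. When $\lambda\rho>1$, Proposition~\ref{prop:mom} shows that both inequalities fail at degree $O(\log n)$.

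\begin{proof}[Proof sketch]
We use the second-moment method, as Banks et al.\ (2016) do for the SBM and Huang et al.\ (2018) do for a two-state HMM. The inner product of the likelihood ratios of two partitions is a multiplicative functional of two independent cluster processes. To second order in the overlap of the partitions, its growth rate is half the quadratic form of $\sum_{k\ne0}\Theta_k\otimes\Theta_k$. For two clusters, this quadratic bound holds at every overlap. In general, the degree restriction makes large overlaps negligible. Appendix~\ref{app:lower} gives the full proofs.
\end{proof}

\section{TWO-STAGE ALGORITHM}\label{sec:alg}

Suppose that $\lambda\rho>1$, and fix $J\ge1$ and $\varepsilon>0$ with $\lambda\rho_J\ge1+2\varepsilon$. Stage I builds matrices, one of which correlates with $\Pi_\sigma$. Stage II turns them into a test and a set of states.

\subsection{Stage I. Products of Embedded Segments}

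\paragraph{Segment Embedding.}
Let $L=\lceil\log^4n\rceil$. Cut the trajectory into as many segments of length $L+2J$ as possible, discarding $\lceil\log^3n\rceil$ steps between consecutive segments. Their number $m$ satisfies $mL/n\to\lambda$. Write segment $b$ as $(X_{b,s})_{1-J\le s\le L+J}$.

\begin{definition}
Let $\xi(x)=\sqrt n\,e_x-\one/\sqrt n\in\mathbb R^n$. The embedding of segment $b$ at lag $k$ is
\[
M_b^{(k)}=\sum_{s=1}^L\xi(X_{b,s})\,\xi(X_{b,s+k})^\top,\qquad 0<|k|\le J .
\]
\end{definition}

Rescaling transition counts by square roots of frequencies is a technique of Stratos et al.\ (2014) for word clusters, and of Lee et al.\ (2026) for embedding individual trajectories. Our version is centered and keeps several lags in both directions of time.

\paragraph{Algorithm Design.}
A \emph{weight sequence} $W=(W_k)_{0<|k|\le J}$ consists of $(K-1)\times(K-1)$ matrices with $W_{-k}=W_k^\top$ and $\|W_k\|\le1$. For a word of lags $\kappa=(k_1,\dots,k_j)$, put $W_\kappa=W_{k_1}\cdots W_{k_j}$, and define $\Theta_\kappa$ likewise. The empty product is $I$. Let $\ell\ge4$ be the least even integer with $(1+\varepsilon)^\ell\ge n^2$. Our statistic is
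\begin{equation}\label{eq:F}
F^W=\sum_{\kappa=(k_1,\dots,k_\ell)}\tr(W_\kappa)\sum_{b_1,\dots,b_\ell\text{ distinct}}M_{b_1}^{(k_1)}\cdots M_{b_\ell}^{(k_\ell)} .
\end{equation}
It sums over walks that alternate between a short move in time and a jump to another segment. A jump from state $x$ to state $x'$ has weight $\ip{\xi(x)}{\xi(x')}=n\one[x=x']-1$.

Hopkins and Steurer (2017) use self-avoiding walk polynomials for the SBM and evaluate them by color coding (Alon et al., 1995). We follow that scheme with two changes. Our walks avoid repeated time segments but may repeat states. Their weights are traces of matrix products, which handles non-reversible dynamics.

\medskip\noindent\textbf{Algorithm 1.}
Let $\mathcal W$ be a finite net of the weight sequences, with mesh $\varepsilon/(16J\lambda)$ in the norm $\max_k\|W_k\|$. Remove the zero sequence. For each $W\in\mathcal W$:
\begin{enumerate}
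\item Draw a uniformly random coloring $\chi:[m]\to[\ell]$.
\item Set $Q_\emptyset=I$. For nonempty $\mathcal C\subseteq[\ell]$, in order of increasing size, set
\[
Q_{\mathcal C}=\sum_{b:\,\chi(b)\in\mathcal C}Q_{\mathcal C\setminus\{\chi(b)\}}\sum_{0<|k|\le J}W_k\otimes M_b^{(k)} .
\]
\item Add the $K-1$ diagonal $n\times n$ blocks of $Q_{[\ell]}$ and multiply by $\ell^\ell/\ell!$.
\item Repeat steps 1--3 independently $\lceil ne^{2\ell}\rceil$ times, and let $\widetilde F^W$ be the average.
\end{enumerate}
Since $\ell=O(\log n)$, this takes polynomially many arithmetic operations.

\paragraph{Theoretical Analysis.}
Define the symmetric matrices $G_W=\sum_kW_k\otimes W_k$ and $G_\times=\sum_kW_k\otimes\Theta_k$, and call their operator norms $\rho_W$ and $\rho_\times$. For $W\ne0$ we have $\rho_W>0$, since $\mathrm{vec}(I)^\top G_W\mathrm{vec}(I)=\sum_k\|W_k\|_F^2$. Put
\[
N_W=(m)_\ell L^\ell\tr(G_\times^\ell),\qquad \tau_W=(nmL\rho_W)^\ell .
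\]

\begin{proposition}[Moments of Stage I]\label{prop:mom}
Fix $W\ne0$, and let $F$ be either $F^W$ or $\widetilde F^W$.
\begin{enumerate}
\item[(i)] $\E_0(\tr F)^2\lesssim\ell\tau_W$ and $\E_0\|F\|_F^2\lesssim n\tau_W$.
\item[(ii)] Suppose that $\lambda\rho_\times^2/\rho_W>1+\varepsilon$. Then $N_W^2\gtrsim n^2\tau_W$. Under every $\PP_\sigma$, both $\tr F/N_W$ and $\ip{F}{\Pi_\sigma}/N_W$ converge to $1$ in $L^2$, and $\E_\sigma\|F\|_F^2\lesssim N_W^2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
We classify pairs of walks by the segments they share. Each shared segment multiplies the relative contribution by about $\rho_W/(\lambda\rho_\times^2)<1$. Each separate stretch of shared segments costs a further factor $1/n$, up to logarithms. Repeated states can return a factor $n$, but at most once for every two stretches. Appendix~\ref{app:mom} gives the full proof.
\end{proof}

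\subsection{Stage II. Testing and Rounding}

\paragraph{Algorithm Design.}
We do not know which weight sequence fits the source. A random combination of the normalized matrices removes the need to choose.

\medskip\noindent\textbf{Algorithm 2} (with clipping level $B$).
\begin{enumerate}
\item Reject $\PP_0$ if $(\tr\widetilde F^W)^2\ge n\tau_W$ for some $W\in\mathcal W$.
\item Draw independent $\zeta_W\sim\mathcal N(0,I_n)$. Set $y=\sqrt n\sum_W\widetilde F^W\zeta_W/\|\widetilde F^W\|_F$, omitting zero matrices.
\item Clip each $y_x$ to $[-B,B]$, giving $y'_x$. Put $x$ in $S$ independently with probability $(1+y'_x/B)/2$.
\end{enumerate}

\paragraph{Theoretical Analysis.}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Detection and recovery above the threshold]\label{thm:main}
Suppose that $\lambda\rho_J\ge1+2\varepsilon$. Then Algorithms 1 and 2 achieve detection in polynomial time. For every $\delta\in(0,1)$ there are $B,c>0$, depending only on $(K,J,\varepsilon,\lambda,\pi_{\min},\delta)$, such that
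\[
\PP_\sigma\big(\adv(S,\sigma)\ge c\big)\ge1-\delta
\]
for all large $n$ and all $\sigma$. Hence detection and weak recovery are possible in polynomial time whenever $\lambda\rho>1$.
\end{theorem}

Together with Theorem~\ref{thm:it}, this gives an exact characterization.

\begin{corollary}
In the symmetric two-cluster model, weak recovery is possible if and only if
\[
\lambda>\frac{1-\theta^2}{2\eta^4\theta^2},
\]
and it is then possible in polynomial time.
\end{corollary}

\section{DISCUSSIONS}\label{sec:disc}

\paragraph{(1) Comparison with the SBM.}
A two-cluster SBM with $\lambda n$ edges has mean degree $2\lambda$, so its threshold is $\lambda=1/(2\theta^2)$. By \eqref{eq:rev}, the BMC threshold is $1/(2\theta^2)-1/2$. A trajectory therefore needs $n/2$ fewer transitions than the SBM needs edges. Intuitively, a transition into a state is always followed by a transition out of it. This raises the branching number from $2\lambda$ to $2\lambda+1$, and the condition becomes $(2\lambda+1)\theta^2>1$.

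\paragraph{(2) Non-Reversible Chains.}
In general, the eigenvalues do not determine the threshold. Take $K=3$, uniform $\pi$, and cluster transition probabilities $(1+s\phi_1(a)\phi_2(b))/3$ for a small $s>0$. Then $\Theta_1=se_1e_2^\top$ and $\Theta_1^2=0$. All nontrivial eigenvalues vanish, yet $\rho=s^2$, so Theorem~\ref{thm:main} applies for $\lambda>s^{-2}$.

\paragraph{(3) Unequal Frequencies.}
Without Assumption~\ref{as:eq}, visit counts alone are informative.

\begin{proposition}\label{prop:unequal}
Suppose that $|V_a|/n\to\alpha_a>0$ for every $a$, with $\alpha\ne\pi$. For every $\lambda>0$, the advantage of the set of visited states converges in probability to a positive constant.
\end{proposition}
\begin{proof}
Cluster $a$ receives $(\pi_a+o(1))T$ visits in probability. Given the cluster process, these visits are independent and uniform. By the bounded differences inequality, the visited fraction of $V_a$ converges to $1-e^{-\lambda\pi_a/\alpha_a}$. These limits are not all equal.
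\end{proof}

\paragraph{(4) Exhaustive Search Below the Threshold.}
Let $H(\pi)$ be the entropy of $\pi$, and let $\bar H$ be the entropy rate of $(A_t)$.

\begin{proposition}
If $\lambda(H(\pi)-\bar H)>H(\pi)$, then detection is possible in exponential time.
\end{proposition}
\begin{proof}
Let $\Lambda_\sigma=d\PP_\sigma/d\PP_0$, and choose $u$ strictly between the two sides of the hypothesis. Reject $\PP_0$ if $\max_\sigma\Lambda_\sigma\ge e^{un}$. There are at most $e^{nH(\pi)}$ partitions, so the error under $\PP_0$ vanishes by Markov's inequality. Under $\PP_\sigma$, the Shannon--McMillan--Breiman theorem gives $T^{-1}\log\Lambda_\sigma\to H(\pi)-\bar H$ in probability.
\end{proof}

Consider the BMC that keeps its cluster with probability $\theta$ and otherwise draws a uniform one. Then $H(\pi)-\bar H=\theta\log K+O(1)$. For $0<\theta<\sqrt2-1$ and large $K$, exhaustive search therefore detects the clusters at lengths where Theorem~\ref{thm:ld} applies. Banks et al.\ (2016) found the analogous gap in the SBM.

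\paragraph{(5) Limitations.}
Outside the symmetric two-cluster model, our lower bound concerns low-degree functions and does not rule out all efficient algorithms. The exponent in the running time grows as $\varepsilon\to0$. The guaranteed advantage depends on $\delta$, and we do not determine its optimal value.

\section{CONCLUSION}

For two equal clusters, we determined the exact trajectory length at which the states of a block Markov chain can be clustered better than chance. For general block Markov sources, the length $n/\rho$ separates a polynomial-time algorithm from a low-degree lower bound. Attaining this threshold in nearly linear time, and finding the optimal accuracy above it, remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item E. Abbe and C. Sandon (2018). Proof of the achievability conjectures for the general stochastic block model. \emph{Comm. Pure Appl. Math.}
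\item N. Alon, R. Yuster, and U. Zwick (1995). Color-coding. \emph{J. ACM}.
\item J. Banks, C. Moore, J. Neeman, and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}.
\item C. Bordenave, M. Lelarge, and L. Massouli\'e (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.}
\item P. Brown, V. Della Pietra, P. deSouza, J. Lai, and R. Mercer (1992). Class-based $n$-gram models of natural language. \emph{Computational Linguistics}.
\item A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E}.
\item S. Hopkins (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\item S. Hopkins and D. Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.
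\item Q. Huang, S. Kakade, W. Kong, and G. Valiant (2018). Recovering structured probability matrices. \emph{ITCS}.
\item Y. Jedra, J. Lee, A. Prouti\`ere, and S.-Y. Yun (2023). Nearly optimal latent state decoding in block MDPs. \emph{AISTATS}.
\item T. Kato (1966). \emph{Perturbation Theory for Linear Operators}. Springer.
\item H. Kesten and B. Stigum (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}
\item D. Kunisky, A. Wein, and A. Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item J. Lee, Y. Jedra, A. Prouti\`ere, and S.-Y. Yun (2026). Near-optimal clustering in mixture of Markov chains. \emph{AISTATS}.
\item S. Liu, S. Mohanty, and P. Raghavendra (2021). On statistical inference when fixed points of belief propagation are unstable. \emph{FOCS}.
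\item L. Massouli\'e (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
\item E. Mossel, J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}.
\item E. Mossel, J. Neeman, and A. Sly (2018). A proof of the block model threshold conjecture. \emph{Combinatorica}.
\item J. Sanders, A. Prouti\`ere, and S.-Y. Yun (2020). Clustering in block Markov chains. \emph{Ann. Statist.}
\item J. Sanders and A. Senen-Cerda (2023). Spectral norm bounds for block Markov chain random matrices. \emph{Stochastic Process. Appl.}
\item L. Stephan and Y. Zhu (2022). Sparse random hypergraphs: non-backtracking spectra and community detection. \emph{FOCS}.
\item K. Stratos, D. Kim, M. Collins, and D. Hsu (2014). A spectral algorithm for learning class-based $n$-gram models of natural language. \emph{UAI}.
\item B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}
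\item A. Zhang and M. Wang (2020). Spectral state compression of Markov processes. \emph{IEEE Trans. Inform. Theory}.
\end{list}}

\appendix

\section{PROOFS OF THEOREMS \ref{thm:it} AND \ref{thm:ld} -- LOWER BOUNDS}\label{app:lower}

\subsection{Overlap of Two Partitions}

The likelihood ratio is
\begin{equation}\label{eq:LR}
\Lambda_\sigma(x_1,\dots,x_T)=\E_A\prod_{t=1}^T\big(1+h(\sigma(x_t),A_t)\big).
\end{equation}
Let $\sigma,\sigma'$ be independent uniform partitions with the prescribed sizes. Define their overlap by
\[
\Omega=\frac1n\sum_x\phi(\sigma(x))\,\phi(\sigma'(x))^\top .
\]
For independent copies $A,A'$ of the cluster process, put
\[
\Gamma_\Omega(z)=\E_{A,A'}\prod_{t=1}^T\big(1+z\,\phi(A_t)^\top\Omega\,\phi(A'_t)\big).
\]
Let $\Gamma_\Omega^{\le D}$ be the sum of the coefficients of $z^0,\dots,z^D$.

Under $\PP_0$, the terms $h(\sigma(X_t),A_t)$ in \eqref{eq:LR} are independent and centered for fixed $A$. The orthogonal projection $\Lambda_\sigma^{\le D}$ onto degree at most $D$ is therefore obtained by expanding \eqref{eq:LR} and keeping products of at most $D$ terms. Since $\E_0[h(\sigma(X_t),a)h(\sigma'(X_t),b)]=\phi(a)^\top\Omega\phi(b)$, we get
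\begin{equation}\label{eq:inner}
\E_0[\Lambda_\sigma\Lambda_{\sigma'}]=\Gamma_\Omega(1),\qquad
\E_0[\Lambda_\sigma^{\le D}\Lambda_{\sigma'}^{\le D}]=\Gamma_\Omega^{\le D}.
\end{equation}
Direct expansion also gives $\ip{\Pi_\sigma}{\Pi_{\sigma'}}=\|\Omega\|_F^2$.

The fraction of states with labels $(a,b)$ is $\omega_{ab}=\pi_a\pi_b(1+\phi(a)^\top\Omega\phi(b))$. Let $I(\Omega)=\mathrm{KL}(\omega\,\|\,\pi\otimes\pi)$. Pinsker's inequality gives $I(\Omega)\ge c\|\Omega\|_F^2$. Taylor expansion gives $I(\Omega)=\frac12\|\Omega\|_F^2+O(\|\Omega\|_F^3)$.

A table $\omega$ has probability $\prod_a((n\pi_a)!)^2/\big(n!\prod_{a,b}(n\omega_{ab})!\big)$. By Stirling's formula, for a small constant $\Delta_0>0$,
\begin{equation}\label{eq:stirling}
\PP(\Omega)\le
\begin{cases}
Cn^{-(K-1)^2/2}\,e^{-nI(\Omega)}&\text{if }\|\Omega\|_F\le\Delta_0,\\
n^Ce^{-nI(\Omega)}&\text{always.}
\end{cases}
\end{equation}
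The possible values of $\Omega$ lie in a translate of a fixed $(K-1)^2$-dimensional lattice scaled by $1/n$.

\subsection{Proof of Theorem \ref{thm:it}}

Here $\phi(a)=a$, and $\Omega$ is the scalar $r=\ip{\sigma}{\sigma'}/n$. The product $U_t$ of the two underlying sign chains is a symmetric chain with correlation $q=\theta^2$. Averaging over the emission noise gives
\[
\Gamma_r(1)=\E\prod_{t\le T}(1+sU_t),\qquad s=\eta^2|r| .
\]
Let $a_j=\E\prod_{t\le j}(1+sU_t)$ and $b_j=\E[U_j\prod_{t\le j}(1+sU_t)]$. Then $a_0=1$, $b_0=0$, and
\[
a_{j+1}=a_j+sq\,b_j,\qquad b_{j+1}=s\,a_j+q\,b_j .
\]
By induction, $a_j$ is nondecreasing and $0\le b_j\le sa_j/(1-q)$. Hence
\[
\Gamma_r(1)\le\Big(1+\frac{qs^2}{1-q}\Big)^T\le e^{n\lambda\rho r^2/2}.
\]
Moreover, $I(r)=\sum_{j\ge1}r^{2j}/(2j(2j-1))\ge r^2/2+r^4/12$. Therefore
\[
e^{-nI(r)}\Gamma_r(1)\le\exp\big(-n(1-\lambda\rho)r^2/2-nr^4/12\big).
\]
When $\lambda\rho\le1$, \eqref{eq:stirling} shows that the values $|r|>\Delta_0$ contribute an exponentially small amount to the expectations below. Write $\Lambda=\E_\sigma\Lambda_\sigma$ for the average over $\sigma$.

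\emph{Detection.} If $\lambda\rho<1$, comparing the lattice sum with a Gaussian integral gives $\E_0\Lambda^2=\E\Gamma_r(1)\le C$. Thus $\PP_1(E)\le\sqrt{C\,\PP_0(E)}$ for every event $E$, and the two errors of a test cannot both vanish.

\emph{Recovery.} If $\lambda\rho\le1$, the same comparison gives
\[
\E[r^2\Gamma_r(1)]\lesssim\sqrt n\int r^2e^{-nr^4/12}\,dr\lesssim n^{-1/4}.
\]
Let $\bar\Pi=\E_1[\Pi_\sigma\mid X]$, where $\Pi_\sigma=\sigma\sigma^\top/n$. Then $\Lambda\bar\Pi$ is the average of $\Lambda_\sigma\Pi_\sigma$ over $\sigma$. By \eqref{eq:inner},
\[
\E_1\|\bar\Pi\|_F=\E_0\|\Lambda\bar\Pi\|_F\le\big(\E[r^2\Gamma_r(1)]\big)^{1/2}\to0 .
\]
Let $\hat s\in\{\pm1\}^n$ encode an estimated set. Its advantage is $|\ip{\hat s}{\sigma}|/n$, so
\[
\E_1\adv^2=\E_1[\hat s^\top\bar\Pi\hat s]/n\le\E_1\|\bar\Pi\|_F\to0 .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:ld}}

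We show that, for a small $c>0$ and $D=\lfloor cn\rfloor$,
\begin{equation}\label{eq:ldgoal}
\E\big[(1+n\|\Omega\|_F^2)\,|\Gamma_\Omega^{\le D}|\big]\le C .
\end{equation}
By \eqref{eq:inner}, the average of $\Lambda_\sigma^{\le D}$ over $\sigma$ then has squared norm at most $C$ in $L^2(\PP_0)$. Likewise, the average of $\Lambda_\sigma^{\le D}\Pi_\sigma$ has squared norm at most $C/n$. Both claims follow by Cauchy--Schwarz.

\emph{Small overlaps.} Let $\mathsf P$ be the transition operator of the pair $(Z,Z')$, which is irreducible and aperiodic. For a complex function $\psi$ on its state space, define $\mathsf P_\psi u=\mathsf P((1+\psi)u)$.

The eigenvalue $1$ of $\mathsf P$ is simple, and all its other eigenvalues have smaller modulus. Analytic perturbation theory (Kato, 1966, Chapter II) gives the following, uniformly for $\psi$ near zero. The operator $\mathsf P_\psi$ has a simple dominant eigenvalue $\mu(\psi)$, this eigenvalue and its eigenvector are analytic in $\psi$, and $\|\mathsf P_\psi^j\|\le C|\mu(\psi)|^j$ for all $j$.

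Suppose that $\psi$ has stationary mean zero, and normalize the eigenvector $u$ to have mean one. The eigenvalue equation gives
\[
\mu(\psi)=1+\E[\psi u],\qquad u=1+\sum_{k\ge1}\mathsf P^k\psi+O(\|\psi\|_\infty^2).
\]
Now take $\psi=z\,\phi(A)^\top\Omega\phi(A')$ with $|z|\le2$. Then
\[
\mu(\psi)=1+z^2\sum_{k\ge1}\ip{\Omega}{\Theta_k\Omega\Theta_k^\top}+O(\|\Omega\|_F^3).
\]
The sum is half the quadratic form of $\sum_{k\ne0}\Theta_k\otimes\Theta_k$ at $\Omega$. Its modulus is thus at most $\rho\|\Omega\|_F^2/2$.

The quantity $\Gamma_\Omega(z)$ is the stationary mean of $\mathsf P_\psi^T\one$. For a small $\Delta\le\Delta_0$, it follows that
\[
|\Gamma_\Omega(z)|\le C\exp\big(T(\rho/2+C\Delta)\|\Omega\|_F^2\big)
\qquad\text{when }\|\Omega\|_F\le\Delta\text{ and }|z|=1+\Delta .
\]
By Cauchy's coefficient estimate, $|\Gamma_\Omega^{\le D}|$ is at most $(1+\Delta)/\Delta$ times this bound, for every $D$. Since $\lambda\rho<1$, we can fix $\Delta$ so small that \eqref{eq:stirling} gives
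\[
\PP(\Omega)\,|\Gamma_\Omega^{\le D}|\lesssim n^{-(K-1)^2/2}e^{-c'n\|\Omega\|_F^2}
\]
for some $c'>0$. Summing over the lattice bounds this part of \eqref{eq:ldgoal} by a constant.

\emph{Large overlaps.} By \eqref{eq:stirling}, $\PP(\|\Omega\|_F>\Delta)\le n^Ce^{-c''n}$ for some $c''>0$. For every $\Omega$,
\[
|\Gamma_\Omega^{\le D}|\le\sum_{j\le D}\binom TjC^j\le(eCT/D)^D .
\]
This is at most $e^{c''n/2}$ when $c$ is small, which completes the proof of \eqref{eq:ldgoal}.\qed

\section{PROOF OF PROPOSITION \ref{prop:mom} -- MOMENTS OF STAGE I}\label{app:mom}

\subsection{Reduction to Walks on Independent Segments}

We use the independent-blocks argument of Yu (1994). By geometric mixing, the joint law of the segments is within total variation $Cme^{-c\log^3n}$ of that of $m$ independent stationary segments. The entries of $F^W$ and $\widetilde F^W$ are bounded by $e^{O(\log^2n)}$. Passing to independent segments therefore changes all the moments in question by $o(1)$, and we work with independent segments from now on.

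The law $\PP_0$ is the source with independent $A_t\sim\pi$, for any fixed $\sigma$. So the calculations below also cover $\PP_0$, with $\Theta_k=0$ for $k\ne0$, $\rho_\times=0$, and the convention $0^0=1$. Constants depend only on $K,J,\varepsilon,\lambda,\pi_{\min}$ and $W$. Until Section~\ref{app:color}, $F$ means $F^W$.

A \emph{slot} is a pair $u=(b,s)$, with state $X_u$ and cluster $A_u$. For distinct slots, let
\[
Y(u,u')=\ip{\xi(X_u)}{\xi(X_{u'})}=n\one[X_u=X_{u'}]-1 .
\]
Given all the clusters $A$, the states are independent, and
\begin{align}
\E[Y(u,u')\mid A,X_{u'}]&=h(A_u,A_{u'}),\label{eq:Y1}\\
\E[\,|Y(u,u')|\mid A,X_{u'}]&\le1+1/\pi_{\min},\label{eq:Y2}\\
\E[Y(u,u')^2\mid A]&=(n-1)\,w(A_u,A_{u'}).\label{eq:Y3}
\end{align}
Here $w(a,a')=\big((n-2)\one[a=a']/\pi_a+1\big)/(n-1)$. This kernel is symmetric and satisfies
\begin{equation}\label{eq:w}
0\le w\le1/\pi_{\min},\qquad\sum_{a'}\pi_{a'}w(a,a')=1 .
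\end{equation}

A \emph{walk} $\gamma$ consists of distinct segments $b_1,\dots,b_\ell$, positions $s_i\in[L]$, and a word of lags $\kappa=(k_1,\dots,k_\ell)$. It enters $b_i$ at the slot $u_i=(b_i,s_i)$ and exits at the different slot $u_i^+=(b_i,s_i+k_i)$. Its coefficient is $c_\gamma=\tr W_\kappa$. For $i<\ell$, it has a \emph{link} $\{u_i^+,u_{i+1}\}$ with factor $Y(u_i^+,u_{i+1})$. We close the walk into a cycle in one of three ways.
\begin{itemize}
\item[(a)] Add the link $\{u_\ell^+,u_1\}$, with factor $Y(u_\ell^+,u_1)$.
\item[(b)] Add the same link with factor $h(A_{u_\ell^+},A_{u_1})$, and call it \emph{soft}.
\item[(c)] Add an independent auxiliary segment $0$, the same for all walks. It has an entry slot and an exit slot, holding independent uniform states. Link its exit to $u_1$ and its entry to $u_\ell^+$, with factors $Y$.
\end{itemize}
Let $Y_\gamma$ be the product of the link factors, and let $\Phi=\sum_\gamma c_\gamma Y_\gamma$.

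Expanding \eqref{eq:F} shows that $\Phi=\tr F$ in case (a). In case (b), $\Phi=\ip{F}{\Pi_\sigma}$, because $\xi(x)^\top\Pi_\sigma\xi(x')=h(\sigma(x),\sigma(x'))$. In case (c), $\Phi=\xi(x)^\top F\xi(x')=nF_{xx'}$ for independent uniform $x,x'$, so $\E\Phi^2=\E\|F\|_F^2$. Set $\iota=1$ in case (c), and $\iota=0$ otherwise.

In cases (a) and (b), \eqref{eq:Y1} and the independence of the segments give $\E Y_\gamma=\tr\Theta_\kappa$. Hence
\begin{equation}\label{eq:mean}
\E\Phi=(m)_\ell L^\ell\sum_\kappa\tr(W_\kappa\otimes\Theta_\kappa)=N_W\ge(1-o(1))(mL\rho_\times)^\ell .
\end{equation}
The inequality holds because $G_\times$ is symmetric, $\ell$ is even, and $\ell^2/m\to0$. We will also use the following bound on the sum over words of length $j$:
\begin{equation}\label{eq:words}
\sum_{|\kappa|=j}\|W_\kappa\|_F^2=\mathrm{vec}(I)^\top G_W^j\,\mathrm{vec}(I)\le K\rho_W^j .
\end{equation}

\subsection{Pairs of Walks}

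Consider two walks $\gamma,\gamma'$, closed in the same way. A segment is \emph{shared} if both use it. Let $v$ be the number of shared segments other than segment $0$. A link is \emph{double} if it is a non-soft link of both walks, as an unordered pair of slots. We first treat two extreme cases.

\emph{No shared segment.} This occurs only in cases (a) and (b), and then $Y_\gamma$ and $Y_{\gamma'}$ are independent. After summing over positions and lags, each pair of disjoint segment sequences contributes $(N_W/(m)_\ell)^2$ to $\E\Phi^2$. The total is at most $N_W^2$, and it is zero under $\PP_0$.

\emph{All links double.} In case (a), $\gamma'$ is one of at most $2\ell$ rotations or reflections of $\gamma$. In case (c), $\gamma'=\gamma$. In both cases $c_{\gamma'}=c_\gamma$. Apply \eqref{eq:Y3}, bound one factor $w$ by $1/\pi_{\min}$, and integrate out the segments one at a time using \eqref{eq:w}. This gives $\E Y_\gamma^2\le n^{\ell+\iota}/\pi_{\min}$. Also $\sum_\gamma c_\gamma^2=(m)_\ell L^\ell\tr(G_W^\ell)\le K^2(mL\rho_W)^\ell$. The total contribution is thus at most
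\begin{equation}\label{eq:alldouble}
C\ell\tau_W\ \text{ in case (a)},\qquad Cn\tau_W\ \text{ in case (c)}.
\end{equation}

\emph{All other pairs.} The shared segments, joined by the double links, form $g\ge1$ disjoint paths. We call them \emph{arcs}; an arc may be a single segment. There are $v+\iota-g$ double links.

The end segments of the arcs are \emph{junctions}, so there are at most $2g$ junctions. The other shared segments are \emph{internal}. In an internal segment, both walks use the same two slots. Each walk traverses an arc in a single direction. The lag words of the two walks on the interior of an arc are therefore equal, or one is the negated reversal of the other. The corresponding products of weights are equal or transposed. Here segment $0$ is assigned the weight $I$.

Each walk has $g$ \emph{gaps} between consecutive arcs. A gap is a sequence of unshared segments together with the adjacent links. An empty gap is a single link that is not double.

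The \emph{skeleton} of the pair consists of the two segment sequences, all entry positions, and the lags at shared segments. Only the lags at unshared segments are left free.

Finally, form the multigraph on slots whose edges are the non-soft links of both walks. Each slot meets at most one link of each walk. So each component is a path, a double link, or an alternating cycle of length at least four. Let $q$ be the number of these \emph{long cycles}.

Every slot of a long cycle is used by both walks and has no double link, so it lies in a junction. Every link of a long cycle is therefore an empty gap. Each long cycle contains at least two links of $\gamma$, which gives
\begin{equation}\label{eq:q}
q\le\lfloor g/2\rfloor,\qquad\text{and}\qquad g=2,\ q=1\ \Longrightarrow\ v=\ell .
\end{equation}
The long cycles contain at most $2g$ links in total. The skeleton determines the arcs and the long cycles.

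\begin{lemma}\label{lem:skeleton}
Fix a skeleton with parameters $g,v,q$. Let $\kappa_1,\dots,\kappa_g$ be the lag words of $\gamma$ on the interiors of its arcs. Summing over the pairs with this skeleton,
\[
\Big|\sum c_\gamma c_{\gamma'}\E[Y_\gamma Y_{\gamma'}]\Big|
\le C^g\,n^{v+\iota-g+q}\,\rho_\times^{2(\ell-v)}\prod_{i=1}^g\|W_{\kappa_i}\|_F^2 .
\]
\end{lemma}

\begin{proof}
First condition on all clusters. The expectation factors over the components of the multigraph.
\begin{itemize}
\item On a path, we remove leaves using \eqref{eq:Y1}. This replaces each link factor by $h$. Soft links already have the factor $h$.
\item A double link gives $(n-1)w$, by \eqref{eq:Y3}.
\item On a long cycle, we bound one factor by $n$ and then remove leaves using \eqref{eq:Y2}. Together, the long cycles give a function of the junction clusters that is bounded by $C^gn^q$ in absolute value.
\end{itemize}

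Next, keep the clusters in the junctions fixed and integrate over the other segments. Different gaps and arcs involve disjoint sets of these segments, so the expectation factors again.

On an arc, the expected product of the factors $w$ lies in $[0,1/\pi_{\min}]$. To see this, bound the last factor by $1/\pi_{\min}$ and integrate backwards using \eqref{eq:w}.

A nonempty gap with word $\kappa$, running between slots with clusters $a$ and $a'$, gives exactly $\phi(a)^\top\Theta_\kappa\phi(a')$. An empty gap outside the long cycles gives a bounded factor $h$.

Now sum over the free lags, still with the junction clusters fixed. These lags appear only in the gap factors and in the coefficients. The coefficient $c_\gamma$ is the trace of a cyclic product, and it is linear in the weight product of each gap. Summing over the words of a gap of length $j$ therefore replaces that product by
\[
\sum_{|\kappa|=j}\big(\phi(a)^\top\Theta_\kappa\phi(a')\big)W_\kappa
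=(I\otimes\phi(a))^\top G_\times^j\,(I\otimes\phi(a')).
\]
This matrix has norm at most $C\rho_\times^j$. The gaps of $\gamma$ have total length $\ell-v$, and junction weights have norm at most one. The resulting trace is thus at most $C^g\rho_\times^{\ell-v}\prod_i\|W_{\kappa_i}\|_F$ in absolute value.

The same bound holds for $\gamma'$, whose free lags are summed separately. Multiplying the bounds and averaging over the junction clusters proves the lemma.
\end{proof}

\subsection{Summing over Skeletons}

Fix $g$ and $v$. A skeleton is specified by the following choices.
\begin{enumerate}
\item The length of each arc, its location in each walk, and its relative direction. There are at most $(2(\ell+1)^3)^g$ choices.
\item The $2\ell-v$ distinct segments other than $0$, with one entry position in each. In shared segments we use the position of $\gamma$. There are at most $(mL)^{2\ell-v}$ choices.
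\item At each junction other than $0$, the two lags and the entry position of $\gamma'$. There are at most $(4J^2L)^{2g}$ choices.
\item The words $\kappa_1,\dots,\kappa_g$, whose total length is between $v-2g$ and $v$. By \eqref{eq:words}, the sum of $\prod_i\|W_{\kappa_i}\|_F^2$ over these words is at most $C^g\rho_W^v$.
\end{enumerate}
Both $\ell$ and $L$ are polylogarithmic in $n$. By Lemma~\ref{lem:skeleton}, the absolute contributions of the skeletons with parameters $(g,v,q)$ sum to at most
\begin{equation}\label{eq:master}
(\log n)^{Cg}\,n^{\iota-g+q}\,(mL\rho_\times)^{2(\ell-v)}\,(nmL\rho_W)^v .
\end{equation}

\emph{Part (i).} Under $\PP_0$, only $v=\ell$ contributes. By \eqref{eq:q}, the sum of \eqref{eq:master} over $g\ge1$ and $q$ is $o(n^\iota\tau_W)$. Adding \eqref{eq:alldouble} proves both bounds.

\emph{Part (ii).} Let $\beta=mL\rho_\times^2/(n\rho_W)$. For large $n$, we have $\beta\ge1+\varepsilon$ and so $\beta^\ell\ge n^2$. By \eqref{eq:mean},
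\[
N_W^2\gtrsim\beta^\ell\tau_W\ge n^2\tau_W .
\]
In particular, both terms in \eqref{eq:alldouble} are $o(N_W^2)$. Also, \eqref{eq:master} is at most
\begin{equation}\label{eq:relative}
2N_W^2\,(\log n)^{Cg}\,n^{\iota-g+q}\,\beta^{-v}.
\end{equation}

In cases (a) and (b), $\iota-g+q\le-g/2$. The sum of \eqref{eq:relative} over all $g,v,q$ is therefore $o(N_W^2)$. Adding the disjoint pairs gives $\E\Phi^2\le(1+o(1))N_W^2$. Since $\E\Phi=N_W$, both $L^2$ limits follow.

In case (c), we split the sum using \eqref{eq:q}.
\begin{itemize}
\item If $g\ge3$, then $1-g+q\le1-\lceil g/2\rceil\le-g/4$. These terms sum to $o(N_W^2)$.
\item If $g=2$, then either $q=0$, which gives a factor $1/n$, or $v=\ell$, which gives $\beta^{-v}\le n^{-2}$. These terms also sum to $o(N_W^2)$.
\item If $g=1$, then $q=0$, and we count without logarithmic factors. The arc consists of segment $0$, the first $i$ segments of both walks, and the last $v-i$ segments of both walks. Choice 1 thus has at most $v+1$ outcomes. A junction other than $0$ meets a double link, which fixes one slot of $\gamma'$ there. The lag of $\gamma'$ then determines its entry position, so choice 3 has at most $(4J^2)^2$ outcomes. These terms sum to at most $CN_W^2\sum_{v\ge0}(v+1)\beta^{-v}\lesssim N_W^2$.
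\end{itemize}
Hence $\E_\sigma\|F\|_F^2\lesssim N_W^2$. This proves the proposition for $F^W$.

\subsection{Color Coding}\label{app:color}

Steps 1--3 of Algorithm 1 compute \eqref{eq:F} restricted to the segment sequences with distinct colors, multiplied by $\ell^\ell/\ell!\le e^\ell$. Given the data, this is an unbiased estimate of $F^W$.

In each of cases (a)--(c), write $\Phi=\sum_{\mathbf b}\Phi_{\mathbf b}$, grouping the walks by their segment sequence. Put $\Sigma=\sum_{\mathbf b,\mathbf b'}|\E\Phi_{\mathbf b}\Phi_{\mathbf b'}|$. Every estimate above took absolute values before summing over segment sequences. Our upper bounds on $\E\Phi^2$ therefore also bound $\Sigma$.

One coloring gives an estimate of $\Phi$ with second moment at most $e^{2\ell}\Sigma$. The average over $\lceil ne^{2\ell}\rceil$ colorings thus differs from $\Phi$ by at most $\Sigma/n$ in mean square. All the conclusions carry over to $\widetilde F^W$.\qed

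\section{PROOF OF THEOREM \ref{thm:main} -- TESTING AND ROUNDING}\label{app:main}

Choose $W\in\mathcal W$ with $\max_k\|W_k-\Theta_k\|\le d:=\varepsilon/(16J\lambda)$. Then $|\rho_\times-\rho_J|\le2Jd$ and $|\rho_W-\rho_J|\le4Jd$. The second bound gives $\rho_W>0$, so this net point was not removed. Moreover,
\[
\lambda\rho_\times^2/\rho_W\ge\lambda(2\rho_\times-\rho_W)\ge\lambda(\rho_J-8Jd)\ge1+3\varepsilon/2 .
\]
Proposition~\ref{prop:mom}(ii) therefore applies to this $W$.

\emph{Detection.} Under $\PP_0$, Proposition~\ref{prop:mom}(i), Markov's inequality, and a union bound over $\mathcal W$ show that the test rejects with probability $O(\ell/n)$. Under $\PP_\sigma$, with probability tending to one, $(\tr\widetilde F^W)^2\ge N_W^2/4\gtrsim n^2\tau_W$, and the test rejects.

\emph{Recovery.} For large $n$, with probability at least $1-\delta/4$,
\[
\ip{\widetilde F^W}{\Pi_\sigma}\ge N_W/2\qquad\text{and}\qquad\|\widetilde F^W\|_F\le CN_W/\sqrt\delta .
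\]
The projection $\Pi_\sigma$ has rank $K-1$. On this event,
\[
\|\Pi_\sigma\widetilde F^W\|\,/\,\|\widetilde F^W\|_F\ge c_0:=\sqrt\delta/(2CK).
\]

Condition on the output of Stage I. The vector $y$ is a centered Gaussian with $\E\|y\|^2\le n|\mathcal W|$. Along some unit vector in the range of $\Pi_\sigma$, its variance is at least $nc_0^2$. By the bound on the Gaussian density and Markov's inequality, with probability at least $1-\delta/2$,
\[
\|\Pi_\sigma y\|\ge c_1\sqrt n\quad\text{and}\quad\|y\|^2\le4n|\mathcal W|/\delta,\qquad\text{where }c_1=c_0\delta/4 .
\]

The quantity $\|\Pi_\sigma y\|^2/n$ is the variance, under $\pi$, of the cluster averages of $y$. So two cluster averages differ by at least $c_1$. Since $|y_x-y'_x|\le y_x^2/B$, clipping changes each average by at most $\|y\|^2/(B\pi_{\min}n)$. This is at most $c_1/4$ for $B=16|\mathcal W|/(\delta\pi_{\min}c_1)$.

The average inclusion probabilities of these two clusters then differ by at least $c_1/(4B)$. By Hoeffding's inequality, $\adv(S,\sigma)\ge c_1/(8B)$ except with probability $o(1)$. The total failure probability is at most $\delta$ for large $n$.\qed

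\end{document}
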